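# Sharing One Position Budget Among Several Assets Turns Minimax Hedging into a Scheduling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $n$-step option-pricing game with $d$ assets, adversarial returns satisfying $\mathbb E[TT^\top]\preceq\Sigma/n$, and one aggregate budget $\sum_m\|\Delta_m\|_1\le nB$ on the player's share holdings. We determine the growth rate of the value for *every* convex nondecreasing Lipschitz payoff and every positive definite $\Sigma$. Above an explicit critical budget the value converges to the Black–Scholes price. Below it the value is $e^{(\Lambda(B)+o(1))\sqrt n}$, where $\Lambda(B)$ solves a deterministic path problem involving only the assets at the running record price. For baskets of uncorrelated assets this is a minimum-latency problem, and we obtain the value up to constant factors. With $d$ identical assets of volatility $\sigma$,
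$$\Lambda(B)=\sigma\max_{1\le k\le d}\frac{k-B}{1+\sqrt3+\dots+\sqrt{2k-1}}.$$
We also find the threshold and exponent for a shared per-step bound. Three features of the one-asset theory fail: the critical budget can exceed the Lipschitz constant, deterministic schedules have the wrong exponent, and trading an asset absent from the payoff can lower the exponent.

## 1 Introduction

Position limits drastically change the value of adversarial option-pricing games. Without them, the value of the game of Abernethy, Frongillo and Wibisono [2] converges to the Black–Scholes price. Chen [6] considered one asset of volatility $\sigma$ and a convex nondecreasing payoff with tail slope $L>B$. Under a per-step bound $|\Delta_m|\le B$ the value grows like $e^{\sigma\sqrt n}$. Under an aggregate budget $\sum_m|\Delta_m|\le nB$ it grows like $e^{(1-B/L)\sigma\sqrt n}$. The second rate is attained by a schedule that never looks at the price, and it depends on the payoff only through $L$.

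With one asset, the player decides only *when* to spend the budget. We ask: **if several assets draw on the same budget, which ones should receive it, and what does the game then cost?**

The player should hedge the assets at the highest price reached so far, and only once that price passes a floor. Write prices as $e^{\sqrt n\,x_i(t)}$, where the adversary moves $x$ at unit speed in the metric given by $\Sigma$. Given a floor $\lambda$, call asset $i$ a *leader* at time $t$ if $x_i(t)\ge\lambda$ and no coordinate has yet been higher. Hedging a set $A$ of leaders with time $\tau$ remaining takes $F(\tau,A)$ shares. Here $F(\tau,A)$ is the Black–Scholes price of the payoff's recession function, evaluated at the indicator vector of $A$. The growth exponent is the unique $\lambda$ for which
$$\sup_x\int_0^1F\big(1-t,\{\text{leaders of }x\text{ at time }t\}\big)\,dt=B.\tag{1}$$

**Contributions.**

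1. **Sharp threshold and exact exponent** (theorem 6.1, §6). The value converges to Black–Scholes if $B>\int_0^1F(\tau,\{1,\dots,d\})\,d\tau$. For smaller $B>0$, its exponent is given by (1).

2. **Shared per-step bounds** (theorem 6.2, §6). Under $\|\Delta_m\|_1\le B$ the threshold is $F(1,\{1,\dots,d\})$. Below it we give the exponent explicitly, except at finitely many values of $B$.

3. **Tight bounds for baskets** (theorem 7.2, §7). For diagonal $\Sigma$ and arbitrary positive weights, the value is $\Theta(e^{\Lambda\sqrt n})$ with $\Lambda$ in closed form.

4. **Effects absent for one asset** (§8). The Lipschitz constant and the two thresholds are three different numbers unless the payoff is asymptotically linear. For identical baskets, the exponent is at most $\sigma/\sqrt{6B}$ whatever $d$ is, while deterministic schedules cannot beat $\sigma(1-B/d)$. For a one-asset call, a second tradable asset lowers the exponent exactly when its beta exceeds one.

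**Organization.** §2: the game. §3: the path problem. §4: the player's strategy. §5: the adversary's strategy. §6: the main theorems. §7: baskets. §8: consequences. §§9–10: related work and open problems.

## 2 Sequential Games with a Shared Budget

### 2.1 Problem setting

Fix a positive definite $d\times d$ matrix $\Sigma$. Put
$$\sigma_i=\sqrt{\Sigma_{ii}},\qquad\bar\sigma=\max_i\sigma_i,\qquad|v|_\Sigma=(v^\top\Sigma^{-1}v)^{1/2},\qquad N=\sqrt n.$$
Then $|v_i|\le\sigma_i|v|_\Sigma$, and $vv^\top\preceq\Sigma/n$ if and only if $|v|_\Sigma\le1/N$. Products, exponentials and logarithms of vectors are coordinatewise. We write $\mathbf 1_A$ for the indicator vector of $A\subseteq[d]=\{1,\dots,d\}$, and $\mathbf 1=\mathbf 1_{[d]}$. Constants $C$ may depend on all fixed parameters, but never on $n$ or on the strategies. Throughout, $n$ is sufficiently large.

**Definition 2.1** (Shared-budget game). Let $g:[0,\infty)^d\to[0,\infty)$ be convex, Lipschitz, nonconstant and nondecreasing in each coordinate. Fix $S_0=s\in(0,\infty)^d$ and radii $\zeta_n\to0$ with $\bar\sigma\sqrt{d/n}\le\zeta_n\le1/2$.

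At step $m$ the player chooses share holdings $\Delta_m\in\mathbb R^d$ as a Borel function of the past. The adversary chooses the conditional law of a return vector $T_m$ subject to
$$\mathbb E[T_mT_m^\top\mid\mathcal F_{m-1}]\preceq\Sigma/n,\qquad\|T_m\|_\infty\le\zeta_n,$$
and $S_m=S_{m-1}(\mathbf 1+T_m)$. The loss is
$$\mathcal L_n(\Delta)=g(S_n)-\sum_{m=1}^n\Delta_m\cdot(S_m-S_{m-1}).$$
The value $\inf_\Delta\sup_T\mathbb E\mathcal L_n(\Delta)$ is denoted $V_n^{\mathrm{agg},B}$ when $\sum_m\|\Delta_m\|_1\le nB$ is required on every path. It is denoted $V_n^{\mathrm{step},B}$ when $\|\Delta_m\|_1\le B$ is required for every $m$.

For $d=1$ these are the games of [6, §§5, 11], with $\sigma^2/n$ in place of $e^{\sigma^2/n}-1$. No martingale condition is imposed.

We use two kinds of admissible moves. The first is any deterministic return with $|T_m|_\Sigma\le1/N$. The second is the *random walk* $T_m=\Sigma^{1/2}\xi_m/N$, with $\xi_m$ independent and uniform on $\{\pm1\}^d$.

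### 2.2 The exposure function

Let $Z_\tau$ be lognormal with mean $\mathbf 1$ and $\operatorname{Cov}(\log Z_\tau)=\tau\Sigma$. The Black–Scholes price is $U(\tau,z)=\mathbb Eg(zZ_\tau)$. By the central limit theorem, the product of the factors $\mathbf 1+T_m$ over $\tau n+O(1)$ random-walk steps converges in law to $Z_\tau$.

The recession function of $g$ is $g^\infty(z)=\lim_{P\to\infty}(g(Pz)-g(0))/P$, an increasing limit. It is Lipschitz, sublinear and nondecreasing, and it satisfies $g(z+z')-g(z)\le g^\infty(z')$ for $z,z'\ge0$. Put $L_i=g^\infty(\mathbf 1_{\{i\}})$. Since $g$ is nonconstant, some $L_i$ is positive.

**Definition 2.2** (Exposure function and critical budgets).
$$F(\tau,A)=\mathbb E\,g^\infty(\mathbf 1_AZ_\tau),\qquad B^{\mathrm{agg}}=\int_0^1F(\tau,[d])\,d\tau,\qquad B^{\mathrm{step}}=F(1,[d]).$$

**Lemma 2.3** (Properties of $F$).

(a) *$F$ is continuous in $\tau$ and nondecreasing in $A$. For $A\neq\emptyset$, $\max_{i\in A}L_i\le F(\tau,A)\le\sum_{i\in A}L_i$.*

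(b) *If $g^\infty$ is linear on vectors supported in $A$, then $F(\cdot,A)\equiv\sum_{i\in A}L_i$. Otherwise $F(\cdot,A)$ is strictly increasing.*

(c) *For $\tau>0$ and $z\in(0,\infty)^d$, we have $\nabla U(\tau,z)\ge0$ and $\sum_{i\in A}\partial_iU(\tau,z)\le F(\tau,A)$.*

*Proof.* (a) This follows from the listed properties of $g^\infty$ and from $\mathbb EZ_\tau=\mathbf 1$.

(b) Write $Z_{\tau+\tau'}$ as an independent product $Z_\tau Z'_{\tau'}$ and apply Jensen's inequality given $Z_\tau$. Since $Z'_{\tau'}$ has positive density on the orthant, the inequality is strict unless the restricted function is linear.

(c) For $\eta>0$ we have $0\le g((z+\eta\mathbf 1_A)Z_\tau)-g(zZ_\tau)\le\eta g^\infty(\mathbf 1_AZ_\tau)$. Take expectations and let $\eta\downarrow0$. □

Let $\omega$ be a common modulus of continuity of the functions $F(\cdot,A)$ on $[0,2]$.

## 3 The Path Problem

**Definition 3.1** (Record and leaders). Let $\mathcal X$ be the set of paths $x:[0,1]\to\mathbb R^d$ with $x(0)=0$ that are 1-Lipschitz for $|\cdot|_\Sigma$. Given a floor $\lambda>0$ and a tolerance $\delta\ge0$, put
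$$\ell_x(t)=\max\Big\{\lambda,\ \max_{u\le t}\max_ix_i(u)\Big\},\qquad A_x^\delta(t)=\{i:x_i(t)\ge\ell_x(t)-\delta\}.$$
We call $\ell_x$ the *record* and $A_x=A_x^0$ the set of *leaders*. Define
$$\beta(\lambda)=\sup_{x\in\mathcal X}\int_0^1F(1-t,A_x(t))\,dt.$$

**Lemma 3.2** (The exponent is well defined). *The function $\beta$ is continuous, nonincreasing, and strictly decreasing where positive. It satisfies $\beta(0+)=B^{\mathrm{agg}}$ and $\beta(\bar\sigma)=0$. Hence for $0<B<B^{\mathrm{agg}}$ the equation $\beta(\lambda)=B$ has a unique solution $\Lambda(B)>0$.*

*Proof.* **Endpoints.** No coordinate reaches $\lambda$ before time $\lambda/\bar\sigma$, so $\beta(\bar\sigma)=0$. Clearly $\beta\le B^{\mathrm{agg}}$. Moving straight to $\lambda\mathbf 1$ and stopping there gives $\beta(\lambda)\ge B^{\mathrm{agg}}-C\lambda$.

**Monotonicity.** Let $0<\gamma<1$, and let $x$ have positive integral at floor $\lambda$. Let $t_0\ge\lambda/\bar\sigma$ be the first time at which some $i$ with $L_i>0$ is a leader. By lemma 2.3(a), the integrand vanishes before $t_0$.

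Define $x'(t)=\gamma x(\min\{t/\gamma,t_0\})$ for $t\le t_0$, and $x'(t)=\gamma x(t)$ afterwards. At floor $\gamma\lambda$, this path has leaders $A_x(t_0)$ on $[\gamma t_0,t_0]$ and leaders $A_x(t)$ for $t\ge t_0$. So whenever $\beta(\lambda)>0$,
$$\beta(\gamma\lambda)\ge\beta(\lambda)+(1-\gamma)\frac{\lambda}{\bar\sigma}\min_{i:L_i>0}L_i.$$

**Continuity.** If $x$ has leaders $A(t)$ at floor $\gamma\lambda$, then $t\mapsto x(\gamma t)/\gamma$ has leaders $A(\gamma t)$ at floor $\lambda$. Changing variables gives $\beta(\lambda)\ge\beta(\gamma\lambda)-\omega(1-\gamma)-C(1-\gamma)$. □

For $d=1$ we get $\beta(\lambda)=L(1-\lambda/\sigma)_+$, so $\Lambda(B)$ is Chen's exponent.

**Lemma 3.3** (Near-leaders). *Fix $\lambda>0$. Then*
$$\limsup_{\delta\downarrow0}\,\sup_{x\in\mathcal X}\int_0^1F(1-t,A_x^\delta(t))\,dt\le\beta(\lambda),$$
$$\limsup_{\delta\downarrow0}\,\sup_{x,t}F(1-t,A_x^\delta(t))\le\sup_{x,t}F(1-t,A_x(t)).$$

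*Proof.* Take $\delta_k\downarrow0$ and nearly optimal paths $x_k$. By Arzelà–Ascoli we may assume that $x_k\to x\in\mathcal X$ uniformly, so the records also converge uniformly. If $t_k\to t$, then $A^{\delta_k}_{x_k}(t_k)\subseteq A_x(t)$ for large $k$. The first claim follows from the reverse Fatou lemma. The second follows by taking a convergent subsequence of nearly optimal times $t_k$. □

## 4 Hedging the Leaders

The budget must hold on every price path, but realized log-prices need not obey the speed limit of $\mathcal X$. The player therefore reads the leaders from a path that does.

### 4.1 The shadow path

Let $X_m=\log(S_m/s)$ and $Y_0=0$. Let $Y_m$ be the point nearest to $X_m$, in $|\cdot|_\Sigma$, of the ball $\{v:|v-Y_{m-1}|_\Sigma\le1/N\}$. The *shadow path* $y$ is the linear interpolation of $y(m/n)=Y_m/N$. It always belongs to $\mathcal X$. Put $R=\max_m\|X_m-Y_m\|_\infty$.

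**Lemma 4.1** (Tracking error). *For every $\theta>0$ there is $C_\theta$ such that $\mathbb Ee^{\theta R}\le C_\theta$ for all $n$ and all adversaries.*

*Proof.* Write $X_m-X_{m-1}=b_m+\eta_m$, where $b_m$ is the conditional mean. Jensen's inequality gives $|\mathbb E[T_m\mid\mathcal F_{m-1}]|_\Sigma\le1/N$. Also $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$. Hence
$$|b_m|_\Sigma\le1/N+C/n,\qquad|\eta_m|_\Sigma\le C,\qquad\mathbb E[|\eta_m|_\Sigma^2\mid\mathcal F_{m-1}]\le C/n.$$
The error $D_m=X_m-Y_m$ therefore satisfies
$$|D_m|_\Sigma=\big(|D_{m-1}+b_m+\eta_m|_\Sigma-1/N\big)_+\le|D_{m-1}+\eta_m|_\Sigma+C/n.$$

Let $\psi(v)=\exp(\theta\sqrt{1+|v|_\Sigma^2})$. In the norm $|\cdot|_\Sigma$, the function $\log\psi$ is $\theta$-Lipschitz and the Hessian of $\psi$ is bounded by $(\theta^2+\theta)\psi$. Since $\eta_m$ is bounded and centered, Taylor's formula gives
$$\mathbb E[\psi(D_m)\mid\mathcal F_{m-1}]\le(1+C_\theta/n)\,\psi(D_{m-1}).$$
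The maximal inequality for nonnegative supermartingales yields $\Pr(R\ge r)\le C_\theta e^{-\theta r/\bar\sigma}$. This holds for every $\theta$, which proves the claim. □

### 4.2 A delta hedge with a reserve

For $\varepsilon\in(0,1)$, put $\tau_m=1+\varepsilon-m/n$ and
$$H_m=\nabla U(\tau_m,S_{m-1})+\varepsilon(1-m/n)\mathbf 1.$$
The second term sells $\varepsilon/n$ shares of every asset at every step. In particular it banks a fraction of order $1/n$ of the record price.

**Lemma 4.2** (Reserve). *For $n\ge n_0(\varepsilon)$ and every adversary,*
$$\mathbb E\mathcal L_n(H)\le U(1+\varepsilon,s)+\varepsilon\|s\|_1-\frac{\varepsilon}{2n}\,\mathbb E\sum_{m=0}^{n-1}\|S_m\|_1.$$

*Proof.* **Smoothness.** Fix $z\in(0,\infty)^d$, and let $p_\tau$ be the Gaussian density of $\log Z_\tau$. Put
$$f(\tau,v)=U(\tau,z(\mathbf 1+v))-g(0)=\int\big(g(ze^u)-g(0)\big)\,p_\tau\big(u-\log(\mathbf 1+v)\big)\,du.$$
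The first factor of the integrand lies between $0$ and $C\|z\|_1e^{\|u\|_\infty}$. Differentiating the density shows that all derivatives of $f$ of order at most three are bounded by $C\|z\|_1$ for $\tau\in[\varepsilon,2]$ and $\|v\|_\infty\le1/2$. Here $C$ does not depend on $z$. Moreover $\nabla_v^2f\succeq0$, and at $v=0$ the Black–Scholes equation reads $\partial_\tau f=\frac12\operatorname{tr}(\Sigma\nabla_v^2f)$.

**One step.** Take $z=S_{m-1}$. Expand in $v$ and use the second-moment constraint, then expand in $\tau$:
$$\begin{aligned}
\mathbb E\big[U(\tau_m,S_m)-\nabla U(\tau_m,z)\cdot(S_m-z)\mid\mathcal F_{m-1}\big]
&\le U(\tau_m,z)+\tfrac1n\partial_\tau U(\tau_m,z)+\tfrac{C\zeta_n}{n}\|z\|_1\\
&\le U(\tau_{m-1},z)+\tfrac Cn\big(\zeta_n+\tfrac1n\big)\|z\|_1.
\end{aligned}$$
Let $\Psi_m=U(\tau_m,S_m)+\varepsilon(1-m/n)\|S_m\|_1$. Once $C(\zeta_n+1/n)\le\varepsilon/2$, we obtain
$$\mathbb E[\Psi_m-H_m\cdot(S_m-S_{m-1})\mid\mathcal F_{m-1}]\le\Psi_{m-1}-\frac{\varepsilon}{2n}\|S_{m-1}\|_1.$$
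Sum over $m$ and use $\Psi_n=U(\varepsilon,S_n)\ge g(S_n)$. □

### 4.3 The leader strategy

**Proposition 4.3** (Upper bound). *Fix $\lambda,\delta>0$ and $\varepsilon\in(0,1)$. Put $I_m=A_y^\delta((m-1)/n)$, computed at floor $\lambda$, and play $\Delta_m=\mathbf 1_{I_m}H_m$. For large $n$:*

(a) *On every path and for every $t\in[(m-1)/n,m/n]$,*
$$\|\Delta_m\|_1\le F(1-t,A_y^{2\delta}(t))+\omega(\varepsilon)+d\varepsilon.$$

(b) *Against every adversary, $\mathbb E\mathcal L_n(\Delta)\le e^{\lambda N}$.*

*Proof.* The set $I_m$ depends only on $Y_0,\dots,Y_{m-1}$, so the strategy is predictable.

(a) Each function $\ell_y-y_i$ is $2\bar\sigma$-Lipschitz. Hence $I_m\subseteq A_y^{2\delta}(t)$ once $2\bar\sigma/n\le\delta$. Now apply lemma 2.3, using $\tau_m\le1-t+\varepsilon$.

(b) Let $S^*=\max_{m<n}\|S_m\|_1$. For $k<n$ and every $j$ we have $e^{Y_{k,j}}\le Ce^RS^*$. If $i\notin I_m$, then
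$$Y_{m-1,i}<\max\Big\{\lambda N,\ \max_{k<m}\max_jY_{k,j}\Big\}-\delta N,$$
and so $S_{m-1,i}\le Ce^{-\delta N}(e^{\lambda N+R}+e^{2R}S^*)$. The positions $H_m$ are bounded, so omitting asset $i$ at step $m$ costs at most $CS_{m-1,i}$. By lemmas 4.1 and 4.2,
$$\mathbb E\mathcal L_n(\Delta)\le C+Cne^{(\lambda-\delta)N}+\mathbb E\Big[S^*\Big(Cne^{2R-\delta N}-\frac{\varepsilon}{2n}\Big)\Big].$$

On $\{R\le\delta N/3\}$ the last integrand is nonpositive for large $n$. Since $S^*\le Ce^{\bar\sigma N+R}$, the complementary event contributes at most
$$Cne^{\bar\sigma N-\theta\delta N/3}\,\mathbb Ee^{(3+\theta)R}.$$
This tends to zero if we fix $\theta>3\bar\sigma/\delta$. □

## 5 Forcing the Player to Spend

The adversary follows a deterministic price path and can switch to the random walk at any step. That threat obliges the player's gains to keep pace with the option's value. We show that keeping pace requires $F(\tau,A)$ shares on average, however they are spread over assets and time.

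**Definition 5.1** (Courses and windows). A *course* is a pair $(x,r)$ such that $x\in\mathcal X$ has Lipschitz constant less than one, $r:[0,1]\to(0,\infty)$ is nondecreasing, and $x_i\le r$ for all $i$. A *window with leaders $A\neq\emptyset$* is an interval $[a,b]$, $0<a<b\le1$, on which $r$ is affine with positive slope and $\{i:x_i(t)=r(t)\}=A$.

The price path of a course is
$$\hat S_m=\exp\big(Nx(m/n)+(1-mn^{-2/3})_+\log s\big).$$
It starts at $s$. If $x$ has Lipschitz constant $\gamma<1$, its returns satisfy $|T_m|_\Sigma\le\gamma/N+O(n^{-2/3})$. It is therefore admissible for large $n$.

**Proposition 5.2** (Exposure in a window). *Fix $B>0$, a course, and a window $[a,b]$ with leaders $A$. Put $m_0=\lceil na\rceil$ and $m_1=\lfloor nb\rfloor$. Suppose a strategy satisfies $\sum_m\|\Delta_m\|_1\le nB$ and has worst-case expected loss at most $w=e^{r(0)N}$. Then along $\hat S$,*
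$$\sum_{m_0<m\le m_1}\|\Delta_m\|_1\ge n(b-a)F(1-b,A)-o(n),$$
*uniformly over such strategies.*

*Proof.* We may assume $F(1-b,A)>0$. Fix $0<f<F(1-b,A)$. Along $\hat S$, let $q_m=\|\Delta_m\|_1$ and let $G_m$ be the player's gain through step $m$. Put $P_m=e^{Nr(m/n)}$. For large $n$ we have $\hat S_{m,i}=P_m$ whenever $i\in A$ and $m_0\le m\le m_1$.

**The threat.** Let $m_0\le m\le m_1$. The adversary may follow $\hat S$ through step $m$, stand still until $m_1$, and then play the random walk. Let $Z^{(n)}$ be the product of the random-walk factors, so that $Z^{(n)}\to Z_{1-b}$ in law. The player's gains after step $m$ have mean zero. So for any fixed $P>0$ and large $n$,
$$w+G_m\ge\mathbb Eg(P_m\mathbf 1_AZ^{(n)})\ge P_m\,\mathbb E\frac{g(P\mathbf 1_AZ^{(n)})-g(0)}{P}.$$
By monotone convergence, we can choose $P$ so that the last expectation exceeds $f$ when $Z^{(n)}$ is replaced by $Z_{1-b}$. The integrand is nonnegative and continuous, so the portmanteau theorem gives, for large $n$,
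$$w+G_m\ge fP_m\qquad(m_0\le m\le m_1).\tag{2}$$

**Available gains.** Through step $m_0$ all prices are at most $CP_{m_0}$. The budget therefore gives $w+G_{m_0}\le CnP_{m_0}$.

Let $v>0$ be the slope of $r$ on the window. At step $j\in(m_0,m_1]$, each asset in $A$ moves by
$$\rho_j=P_j-P_{j-1}=(e^{v/N}-1)P_{j-1}.$$
For $i\notin A$, the gap $r-x_i$ is bounded below on $[a,b]$ by some $\eta>0$. Such an asset moves by at most $e^{-\eta N}P_{j-1}\le\rho_j$. Thus $G_j-G_{j-1}\le q_j\rho_j$, and (2) yields
$$Q_m:=\sum_{j=m_0+1}^m(q_j-f)\rho_j\ge-CnP_{m_0}\qquad(m_0<m\le m_1).$$

**Summation by parts.** The weights $\chi_j=1/\max\{\rho_j,nP_{m_0}\}$ are nonincreasing. Hence
$$\sum_{j=m_0+1}^{m_1}\chi_j\rho_j(q_j-f)=\chi_{m_1}Q_{m_1}+\sum_{j=m_0+1}^{m_1-1}(\chi_j-\chi_{j+1})Q_j\ge-CnP_{m_0}\chi_{m_0+1}\ge-C.$$
We have $0<\chi_j\rho_j\le1$. Since $\rho_j\ge(v/N)P_{m_0}e^{v(j-1-m_0)/N}$, we have $\chi_j\rho_j=1$ for all but $O(N\log n)$ indices. Therefore $\sum_jq_j\ge f(m_1-m_0)-O(N\log n)$. Finally let $f\uparrow F(1-b,A)$. □

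The leaders of a general path can change infinitely often. Finitely many windows nevertheless suffice.

**Lemma 5.3** (Finitely many windows). *Suppose $\beta(\lambda)>B>0$ and $0<\gamma<1$. There is a course with $r(0)=\gamma\lambda$ and finitely many disjoint windows $[a_k,b_k]$, with leaders $A_k$, such that*
$$\sum_k(b_k-a_k)F(1-b_k,A_k)>B.$$

*Proof.* Choose $x\in\mathcal X$ whose integral $J$ at floor $\lambda$ exceeds $B$. For $A\ne\emptyset$ let $E_A=\{t:A_x(t)=A\}$, a Borel subset of $(0,1]$.

Fix $\eta>0$. Consider the closed intervals of length at most $\eta$ that, for some $A$, have both endpoints and at least a fraction $1-\eta$ of their length in $E_A$. By the Lebesgue density theorem, they form a Vitali cover of almost all of $\bigcup_AE_A$. Choose finitely many disjoint ones, $[a_k,b_k]$ with sets $A_k$, that cover this union up to measure $\eta$. Then
$$\sum_k(b_k-a_k)F(1-b_k,A_k)\ge J-\omega(\eta)-2\eta F(1,[d]),$$
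which exceeds $B$ for small $\eta$.

On each $[a_k,b_k]$, replace $x$ and $\ell_x$ by their linear interpolants. Call the results $\tilde x$ and $\tilde\ell$. Then $\tilde x\in\mathcal X$, the function $\tilde\ell$ is nondecreasing, and $\tilde x_i\le\tilde\ell$. On $[a_k,b_k]$ equality holds exactly for $i\in A_k$, because this is so at both endpoints.

Choose $0<v<(1-\gamma)/|\mathbf 1|_\Sigma$. The pair $\big(\gamma\tilde x(t)+vt\mathbf 1,\ \gamma\tilde\ell(t)+vt\big)$ is the required course. □

## 6 Premium Characterization

**Theorem 6.1** (Aggregate budget).

(a) *If $B>B^{\mathrm{agg}}$, then $V_n^{\mathrm{agg},B}\to U(1,s)$.*

(b) *If $0<B<B^{\mathrm{agg}}$, then*
$$\lim_{n\to\infty}\frac{\log V_n^{\mathrm{agg},B}}{\sqrt n}=\Lambda(B)>0,$$
*where $\Lambda(B)$ is the unique solution of $\beta(\lambda)=B$.*

*Proof.* (a) By lemma 2.3, $\sum_m\|H_m\|_1\le n(B^{\mathrm{agg}}+\omega(\varepsilon)+d\varepsilon)$. So $H$ is feasible for small $\varepsilon$. Lemma 4.2, with $\varepsilon\downarrow0$, gives $\limsup V_n^{\mathrm{agg},B}\le U(1,s)$. The random walk and the portmanteau theorem give the matching lower limit.

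(b) **Upper bound.** Let $\lambda>\Lambda(B)$, so that $\beta(\lambda)<B$. Integrate proposition 4.3(a) over $t$ and apply lemma 3.3. This shows that the leader strategy is feasible for small $\delta$ and $\varepsilon$. Hence $V_n^{\mathrm{agg},B}\le e^{\lambda N}$ for large $n$.

**Lower bound.** Let $0<\lambda<\Lambda(B)$ and $0<\gamma<1$, and take the course of lemma 5.3. Suppose a feasible strategy has worst-case loss at most $e^{\gamma\lambda N}$. Summing proposition 5.2 over the windows shows that, for large $n$, it spends more than $nB$ along $\hat S$. This is a contradiction, so $V_n^{\mathrm{agg},B}\ge e^{\gamma\lambda N}$. □

Under a per-step bound, the adversary needs only one window. For $A\neq\emptyset$ define $\kappa(A)$ by
$$1/\kappa(A)=\min\{|z|_\Sigma:\ z_i=1\text{ for }i\in A,\ z_i\le1\text{ for }i\notin A\}.$$
If $A_x(t)=A$, then $x(t)/\ell_x(t)$ is feasible in this minimum. Therefore
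$$A_x(t)=A\quad\Longrightarrow\quad t\,\kappa(A)\ge\lambda.\tag{3}$$

**Theorem 6.2** (Per-step bound). *If $B>B^{\mathrm{step}}$, then $V_n^{\mathrm{step},B}\to U(1,s)$. If $0<B<B^{\mathrm{step}}$ and $B$ is not of the form $\sum_{i\in A}L_i$, then*
$$\lim_{n\to\infty}\frac{\log V_n^{\mathrm{step},B}}{\sqrt n}=\Lambda^{\mathrm{step}}(B):=\sup\{t\,\kappa(A):\ t\in[0,1],\ F(1-t,A)>B\}>0.$$

*Proof.* The first claim is proved like theorem 6.1(a).

**Upper bound.** By lemma 2.3(b), $\Lambda^{\mathrm{step}}$ is continuous at $B$. Given $\lambda>\Lambda^{\mathrm{step}}(B)$, choose $0<B'<B$ with $\Lambda^{\mathrm{step}}(B')<\lambda$. By (3), $F(1-t,A_x(t))\le B'$ for all $x$ and $t$. Lemma 3.3 and proposition 4.3 then give a feasible strategy with loss at most $e^{\lambda N}$.

**Lower bound.** Suppose $F(1-t,A)>B$ and $0<\lambda<t\kappa(A)$. Choose $z$ with $z_i=1$ on $A$, $z_i<1$ off $A$, and $|z|_\Sigma<t/\lambda$. Choose $v\in(\lambda/t,1/|z|_\Sigma)$. The course $x(u)=vuz$, $r(u)=\max\{\lambda,vu\}$ has the window $[\lambda/v,t]$ with leaders $A$. By proposition 5.2, a loss of at most $e^{\lambda N}$ would require average exposure greater than $B$ in this window. □

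## 7 Baskets and Minimum Latency

In this section $\Sigma$ is diagonal and $|g(z)-\sum_iL_iz_i|\le K$ for all $z$, with every $L_i>0$. This includes the basket call. The adversary now wants to minimize the weighted sum of the times at which the assets reach the floor.

For a nonempty sequence $\pi=(i_1,\dots,i_k)$ of distinct assets, put $W_0=0$ and
$$W_j=L_{i_1}+\dots+L_{i_j},\qquad p_j=\sqrt{W_j^2-W_{j-1}^2},\qquad\operatorname{lat}(\pi)=\sum_{j=1}^k\frac{p_j}{\sigma_{i_j}},\qquad W(\pi)=W_k.$$
The expression $\operatorname{lat}(\pi)$ is the flow-time formula of Berg, Vesilo and Harchol-Balter [3, Theorem 6] for square-root speedup. They assume that the weights favor small jobs, so we include a proof for arbitrary weights.

**Lemma 7.1** (Minimum latency).

(a) *Let a 1-Lipschitz path $x$ from $0$ satisfy $x_{i_j}(t_j)=\lambda$, where $t_1\ge\dots\ge t_k$. Then $\sum_jL_{i_j}t_j\ge\lambda\operatorname{lat}(\pi)$.*

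(b) *Suppose $\pi$ minimizes $\operatorname{lat}$ among its reorderings. There is a piecewise linear 1-Lipschitz path $z$ on $[0,\infty)$ from $0$ along which each coordinate $i\in\pi$ increases to $1$ by a time $\theta_i$ and then stays there. The other coordinates vanish, and $\sum_{i\in\pi}L_i\theta_i=\operatorname{lat}(\pi)$.*

*Proof.* (a) Put $t_{k+1}=0$. By Cauchy–Schwarz, $\sum_{l\le j}p_l\dot x_{i_l}/\sigma_{i_l}\le W_j$ almost everywhere. Integrate over $(t_{j+1},t_j)$ and sum over $j$.

(b) Put $u_j=1/(\sigma_{i_j}p_j)$ and $u_{k+1}=0$. We claim that $u_1\ge\dots\ge u_k$. Swapping $i_j$ and $i_{j+1}$ preserves the sum of squares of the two coefficients attached to these assets, and increases the one attached to $i_j$. If $u_j<u_{j+1}$, the swap thus rotates $(p_j,p_{j+1})$ away from $(1/\sigma_{i_j},1/\sigma_{i_{j+1}})$. This decreases $\operatorname{lat}$, contrary to minimality.

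The curve whose $i_j$-th coordinate is $\min\{u/u_j,1\}$ therefore has speed $W_j$ on $(u_{j+1},u_j)$. Parametrize it by arc length. Then
$$\sum_jL_{i_j}\theta_{i_j}=\sum_jW_j^2(u_j-u_{j+1})=\sum_jp_j^2u_j=\operatorname{lat}(\pi).\qquad\square$$

**Theorem 7.2** (Tight basket premium). *For $0<B<\sum_iL_i$,*
$$V_n^{\mathrm{agg},B}=\Theta\big(e^{\Lambda\sqrt n}\big),\qquad\Lambda=\max_\pi\frac{W(\pi)-B}{\operatorname{lat}(\pi)}.$$

*Proof.* **Upper bound.** Let $\nu_i$ be the first $m$ with $Y_{m,i}\ge\Lambda N$, or $n$ if there is none. Hold $L_i$ shares of asset $i$ at the steps $m>\nu_i$, and none before.

Let $\pi$ list the coordinates of the shadow path that reach $\Lambda$, latest first. If there are none, the exposure is zero. Otherwise lemma 7.1(a) bounds it by $n(W(\pi)-\Lambda\operatorname{lat}(\pi))\le nB$. The gains telescope, so
$$\mathcal L_n\le K+\sum_iL_iS_{\nu_i,i}\le K+Ce^{\Lambda N+R}.$$
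Now apply lemma 4.1.

**Lower bound: the curve.** Let $\pi$ attain the maximum, and write $W=W(\pi)$. Since $W>B$, the sequence $\pi$ minimizes $\operatorname{lat}$ among its reorderings. Take $z$ and $\theta_i$ from lemma 7.1(b). Put $\mu=\Lambda N-C_1$ and $M=e^\mu$, with $C_1$ chosen below. For $u\ge0$ define
$$\Gamma_i(u)=s_ie^{\mu z_i(u/\mu)}+M(u-\mu\theta_i)_+\quad(i\in\pi),\qquad\Gamma_i(u)=s_i\quad(i\notin\pi).$$
Each asset in $\pi$ grows exponentially and then linearly, as in Chen's burst-linear adversary.

**Slowing down.** Let $\phi(u)=\max\{1,\ |(\log\Gamma)'(u)|_\Sigma,\ \|\Gamma'(u)\|_\infty/M\}$. Almost everywhere,
$$\phi(u)-1\le\sum_{i\in\pi}\left(\mathbf 1_{u<\mu\theta_i}\frac{\Gamma_i'(u)}M+\frac{\mathbf 1_{u>\mu\theta_i}}{\sigma_i^2(s_i+u-\mu\theta_i)^2}\right).$$
Hence $\int_0^\infty(\phi-1)\le C_0:=\sum_i\big(s_i+1/(\sigma_i^2s_i)\big)$, which does not depend on $\mu$.

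Put $h=1/(N+\bar\sigma)$. Define $u_m$ by $\int_0^{u_m}\phi=mh$, and play $S_m=\Gamma(u_m)$. Each log-return $v$ is nonnegative and has $|v|_\Sigma\le h$. Since $e^{v_i}-1\le v_i/(1-\bar\sigma h)$ and $\Sigma$ is diagonal, $|T_m|_\Sigma\le h/(1-\bar\sigma h)=1/N$. So this path is admissible.

**The loss.** Every price moves by at most $Mh\le M/N$ per step, so the player gains at most $BMN$. Also $u_n\ge nh-C_0\ge N-\bar\sigma-C_0$, and $\Gamma_i(u)\ge M(u-\mu\theta_i)$ for $i\in\pi$. Therefore
$$\begin{aligned}
V_n^{\mathrm{agg},B}&\ge M\big[(W-B)N-\mu\operatorname{lat}(\pi)-W(\bar\sigma+C_0)\big]-K\\
&=M\big[C_1\operatorname{lat}(\pi)-W(\bar\sigma+C_0)\big]-K.
\end{aligned}$$
Choose $C_1$ so that the bracket equals one. □

## 8 Consequences

### 8.1 The thresholds separate

The Lipschitz constant of $g$ for $\|\cdot\|_\infty$ is $g^\infty(\mathbf 1)=F(0,[d])$. For one asset it equals both thresholds. Lemma 2.3(b) gives the general picture.

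**Corollary 8.1.** *If $g^\infty$ is linear, then $g^\infty(\mathbf 1)=B^{\mathrm{agg}}=B^{\mathrm{step}}$. Otherwise*
$$g^\infty(\mathbf 1)<B^{\mathrm{agg}}<B^{\mathrm{step}}.$$

For $B^{\mathrm{agg}}<B<B^{\mathrm{step}}$, the per-step value diverges while the aggregate value converges to Black–Scholes.

**Example 8.2** (Best-of-two call). Let $g(z)=(\max\{z_1,z_2\}-K)_+$ and $\Sigma=\sigma^2I$. The Lipschitz constant is $1$. Margrabe's formula [11] gives $F(\tau,\{1,2\})=2\mathcal N(\sigma\sqrt{\tau/2})$, where $\mathcal N$ is the standard normal distribution function. Hence
$$B^{\mathrm{agg}}=\int_0^12\mathcal N\big(\sigma\sqrt{\tau/2}\big)\,d\tau,\qquad B^{\mathrm{step}}=2\mathcal N(\sigma/\sqrt2).$$
For $1<B<B^{\mathrm{step}}$,
$$\Lambda^{\mathrm{step}}(B)=\frac\sigma{\sqrt2}\Big(1-\frac{2}{\sigma^2}\,\mathcal N^{-1}(B/2)^2\Big).$$
So the Black–Scholes formula still governs the divergent regime, through the exponent.

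### 8.2 Deterministic schedules are suboptimal

**Corollary 8.3.** *Let $g(z)=(z_1+\dots+z_d-K)_+$, $\Sigma=\sigma^2I$ and $0<B<d$. Then*
$$\Lambda(B)=\sigma\max_{1\le k\le d}\frac{k-B}{\sum_{j=1}^k\sqrt{2j-1}}\le\frac\sigma{\sqrt{6B}}.$$
*Every feasible schedule fixed in advance has worst-case loss $\Omega(e^{\sigma(1-B/d)\sqrt n})$. For $d\ge2$ this exponent is strictly larger than $\Lambda(B)$.*

*Proof.* The formula is theorem 7.2. By concavity,
$$\sum_{j\le k}\sqrt{2j-1}\ge\int_0^k\sqrt{2u}\,du=(2k)^{3/2}/3.$$
Over real $k>0$, the function $3(k-B)/(2k)^{3/2}$ is largest at $k=3B$, where it equals $1/\sqrt{6B}$.

A fixed schedule gives some asset total exposure at most $nB/d$. Apply the one-asset lower bound of theorem 7.2 to that asset, keeping the others still.

For strictness, the term $k=1$ is $1-B<1-B/d$. For $k\ge2$ the denominator exceeds $k$, and $(k-B)/k\le1-B/d$. □

### 8.3 An asset outside the payoff can help

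**Corollary 8.4.** *Let $d=2$, $g(z)=(z_1-K)_+$ and $0<B<1$. Then*
$$\Lambda(B)=\begin{cases}(1-B)\,\sigma_1,&\Sigma_{12}\le\Sigma_{11},\\[2pt](1-B)\,(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1/2},&\Sigma_{12}>\Sigma_{11}.\end{cases}$$
*In the second case $\Lambda(B)$ is strictly smaller than $(1-B)\sigma_1$.*

*Proof.* Here $F(\tau,A)$ equals $1$ if $1\in A$ and $0$ otherwise. Since $\kappa(\{1,2\})\le\kappa(\{1\})$, (3) shows that asset 1 cannot lead before time $\lambda/\kappa(\{1\})$. A straight path attains this time, so $\beta(\lambda)=(1-\lambda/\kappa(\{1\}))_+$.

On the line $z_1=1$, the norm $|z|_\Sigma$ has its unique minimum $1/\sigma_1$ at $z_2=\Sigma_{12}/\Sigma_{11}$. If this ratio exceeds one, the constrained minimum is at $z=\mathbf 1$. □

When the beta $\Sigma_{12}/\Sigma_{11}$ exceeds one, driving asset 1 at full speed drives asset 2 faster still. A tiny holding of asset 2 then pays for the option. The adversary must slow down to the volatility of the minimum-variance portfolio.

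## 9 Related Work

**Adversarial option pricing.** The game comes from [2]. The Black–Scholes delta was analyzed in it by Taylor expansion in [1]. Lemma 4.2 follows that method, together with the convexity argument of El Karoui, Jeanblanc-Picqué and Shreve [9]. Related limits appear in Lam and Liu [10] and, for several assets, in Matsuda and Takemura [12].

The closest work is Chen [6], who treats both constraints for one asset. For the aggregate budget, [6] also obtains the leading constant. The lower bound in theorem 7.2 extends the burst-linear construction there. The leader problem and the arguments of §§4.3 and 5 handle competition between assets, which does not arise in [6].

**Portfolio constraints.** Continuous-time superhedging under pointwise constraints was developed in [7, 4]. Chassagneux, Elie and Kharroubi [5] showed that in the multidimensional Black–Scholes model, boxes are the only convex delta constraints that always pass from the payoff to its hedge. This anticipates the qualitative fact that $B^{\mathrm{step}}$ can exceed the Lipschitz constant. These papers concern constraints at each instant and do not address growth rates under a budget summed over time.

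**Scheduling and probability.** The latency formula is due to [3], as noted in §7; our contribution is its role in the hedging game. The smooth exponential supermartingale in lemma 4.1 is in the style of Pinelis [13]. Securing part of a running maximum by gradual selling appears in Dawid et al. [8].

## 10 Discussion and Open Problems

**Takeaway.** At the scale $e^{\sqrt n}$, a shared budget is best spent on the assets at the running record. The resulting exponent depends on the payoff through the Black–Scholes prices of its recession function. It does not depend on the initial prices, or on the support radii within the range of definition 2.1.

**Remaining open problems.**

1. **Prefactors.** Theorem 6.1 identifies the exponent, and theorem 7.2 identifies the order for uncorrelated baskets. We do not know the leading constant for $d\ge2$.

2. **Critical budgets.** At $B=B^{\mathrm{agg}}$, monotonicity and theorem 6.1 give only the bound $e^{o(\sqrt n)}$. Theorem 6.2 also omits finitely many values of $B$, at which its exponent may jump.

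3. **Other payoffs.** Our bounds use monotonicity and convexity. Spreads and worst-of options need a different exposure function.

## References

[1] J. Abernethy, P. L. Bartlett, R. Frongillo, and A. Wibisono. How to hedge an option against an adversary: Black-Scholes pricing is minimax optimal. In *NeurIPS*, 2013.

[2] J. Abernethy, R. Frongillo, and A. Wibisono. Minimax option pricing meets Black-Scholes in the limit. In *STOC*, pages 1029–1040, 2012.

[3] B. Berg, R. Vesilo, and M. Harchol-Balter. heSRPT: Parallel scheduling to minimize mean slowdown. arXiv:2011.09676, 2020.

[4] M. Broadie, J. Cvitanić, and H. M. Soner. Optimal replication of contingent claims under portfolio constraints. *Review of Financial Studies*, 11(1):59–79, 1998.

[5] J.-F. Chassagneux, R. Elie, and I. Kharroubi. When terminal facelift enforces Delta constraints. arXiv:1307.6020, 2013.

[6] E. Chen. Constraint relaxation in optimal transport dualizes to action-space bounds in sequential games. Preprint.

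[7] J. Cvitanić and I. Karatzas. Hedging contingent claims with constrained portfolios. *Annals of Applied Probability*, 3(3):652–681, 1993.

[8] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 81(1):157–162, 2011.

[9] N. El Karoui, M. Jeanblanc-Picqué, and S. E. Shreve. Robustness of the Black and Scholes formula. *Mathematical Finance*, 8(2):93–126, 1998.

[10] H. Lam and Z. Liu. From Black-Scholes to online learning: Dynamic hedging under adversarial environments. arXiv:1406.6084, 2014.

[11] W. Margrabe. The value of an option to exchange one asset for another. *Journal of Finance*, 33(1):177–186, 1978.

[12] T. Matsuda and A. Takemura. Game-theoretic derivation of upper hedging prices of multivariate contingent claims and submodularity. arXiv:1806.07626, 2018.

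[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.
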